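# Minimal Representations of the Age of Information in the Erlang Loss System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akar and Ulukus represent the age of information (AoI) and the peak AoI (PAoI) of the M/M/c/c system by absorbing Markov chains, with $c^2+2c$ transient states for one source and about $c^3/3$ for several. They treat three policies: non-preemptive (NP), preempt at random (PR), and preempt the stalest (PS). In this paper, we determine how far these sizes can be reduced. For one source under NP or PR, and at every load, we construct Coxian representations of the AoI and PAoI with

$$n_c=c+1+\sum_{h=1}^c\Big\lfloor \frac ch\Big\rfloor\sim c\ln c$$

phases. For each $c\ge2$ and all but finitely many loads, no smaller representation exists, even a matrix-exponential one. Under PS, again outside finitely many loads, the minimal orders are $c+1$ for the AoI and $c+2$ for the PAoI. Several sources with self-preemption reverse the ranking. For loads outside an algebraic curve, the minimal order of the AoI is exactly $\binom{c+2}{2}$ under NP, and is $c^3/6+O(c^2)$ under PR and PS.

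## 1 Introduction

When a pool of servers processes time-stamped tasks for a monitor, results can be delivered out of order, and only the one with the latest time stamp matters. The age of information (AoI) [1] is the time since that result was generated. The peak AoI (PAoI) is its value just before a fresher result arrives. Sizing the pool against an age violation target requires the distributions of these quantities.

Akar and Ulukus [2] recently obtained both distributions for the Erlang loss system with $c$ exponential servers. An update that finds the pool full is either blocked (NP), or replaces a random (PR) or the stalest (PS) update of its own source. Their answers are phase-type distributions of order $c^2+2c$ for one source, and of order $\binom{c+2}{3}+\binom{c+3}{3}-1$ for several. These sizes are the same for all three policies. In this paper, we ask for the smallest exact representation, by whatever method it is obtained.

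Earlier multi-server work includes the mean age of the M/M/$\infty$ system [3] and of a variant of PS that discards obsolete updates [4]. A general distributional formula, with applications to single-server queues, appears in [5]. The absorbing Markov chain (AMC) method used in [2] originates in [6]. To our knowledge, the minimal orders of the distributions in [2] have not been determined before.

There is also a general theory of minimal phase-type representations [7]. The degree of the Laplace–Stieltjes transform is a lower bound on the order [8], but it need not be attained [9]. Acyclic representations have a canonical form [10], and a given one can be reduced algorithmically [11]. These results do not say how the order grows along a family of queues. For that purpose we borrow from the theory of Rayleigh functions, the power sums of reciprocal Bessel zeros. Their denominators have exponents $\lfloor g/h\rfloor$, as observed by Lehmer and proved by Kishore [12, 13]. Lalanne treated this phenomenon with weighted trees and Dyck paths; see [14] for an account.

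Our contributions are as follows. Lower bounds hold for *generic* loads, which excludes finitely many values for one source and an algebraic curve for several. Upper bounds hold for all loads.

- For one source under NP and PR, we give Coxian representations of the AoI and PAoI of order
$$n_c=c+1+\sum_{h=1}^c\lfloor c/h\rfloor=c\ln c+2\gamma c+O(\sqrt c),$$
where $\gamma$ is Euler's constant and the estimate is Dirichlet's.
- We prove that $n_c$ is generically the exact minimum for $c\ge2$, among both phase-type and matrix-exponential representations. Under PS, the generic minima are $c+1$ and $c+2$.
- For the AoI with several sources, the generic minimum under NP is $\binom{c+2}{2}$. Under PR and PS it lies between $\binom{c+1}{3}$ and $\binom{c+3}{3}$. For these two policies, the chains of [2] can therefore be reduced by an asymptotic factor of two and no more.

Sections 2 and 3 give the preliminaries and the model. Section 4 contains the constructions and lower bounds, Section 5 gives examples, and Section 6 concludes.

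## 2 Preliminaries

### 2.1 Notation

We write $\mathbf 1$ for a column of ones and $1\{\cdot\}$ for an indicator. A scalar added to a matrix stands for that multiple of the identity. We set $1/n!=0$ for $n<0$.

### 2.2 Orders of Representations

A matrix-exponential (ME) representation of size $n$ writes a density as $\mathbf v e^{Mt}\mathbf w$, with $M$ of size $n\times n$. If $Z$ has a rational Laplace–Stieltjes transform (LST), let $\deg Z$ be the degree of its denominator in lowest terms. Every ME representation has size at least $\deg Z$. Let $\operatorname{ord}Z$ be the least number of transient states of an AMC whose absorption time is distributed as $Z$. Then $\deg Z\le\operatorname{ord}Z$.

**Lemma 1** (Cumani [10]). *Let $\theta_1\ge\dots\ge\theta_n>0$. Suppose the LST of $Z$ is a nonnegative combination of products $\prod_{l\in I}(s+\theta_l)^{-1}$ over nonempty sets $I\subseteq\{1,\dots,n\}$. Then, for some probability vector $(p_l)$,*

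$$\mathbb E[e^{-sZ}]=\sum_{l=1}^n p_l\prod_{k\le l}\frac{\theta_k}{s+\theta_k}.\tag{1}$$

*Thus $Z$ is Coxian with these rates, and $\operatorname{ord}Z\le n$.*

*Proof.* Put $e_l=\theta_l/(s+\theta_l)$ and $q=\theta_{l+1}/\theta_l$. Then $e_{l+1}=qe_l+(1-q)e_le_{l+1}$. Apply this identity whenever $I$ contains $l+1$ but not $l$. Both resulting sets have a larger value of $\sum_{k\in I}2^{-k}$, so the procedure ends with initial segments only. ∎

## 3 System Model

The model is that of [2]. There are $c$ exponential servers and no waiting room, and time is scaled so that the service rate is one. The source of interest, source 1, generates Poisson updates at rate $a>0$. Any other sources are independent Poisson streams of total rate $b$. An arrival takes an idle server if there is one. Otherwise NP blocks it, whereas PR and PS let it replace a uniformly chosen or the stalest update of its own source, if one is in service.

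An update is successful if it is delivered before every later update of its source. We denote the steady-state AoI and PAoI of source 1 by $\Delta$ and $\Phi$. We use one result from [2], its Lemma 1(iii): $\Phi$ is distributed as the time from the admission of a tagged update to the first delivery of a later one, conditioned on the tagged update being successful.

For fixed $c$, *generic* means all but finitely many $a>0$ in the single-source case. In the multi-source case, it means all $(a,b)\in(0,\infty)^2$ outside the zero set of a nonzero polynomial.

## 4 Analytical Model

### 4.1 The Reduction Method

Observe the stationary system from time 0. Call a source-1 update *old* if it is present at time 0, and *new* otherwise. Let $i$, $j$ and $k$ count the old, new and other-source updates in service. Let $T$ be the first time a new update is delivered. Then $T$ is the absorption time of the following chain, in which *full* means $i+j+k=c$.

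| From $(i,j,k)$ to | Condition | Rate |
|---|---|---|
| $(i-1,j,k)$ | | $i$ |
| $(i,j,k-1)$ | | $k$ |
| $(i,j+1,k)$ | not full | $a$ |
| $(i,j,k+1)$ | not full | $b$ |
| $(i-1,j+1,k)$ | full | $a\pi_{ij}$ |
| absorption | | $j$ |

Here $\pi_{0j}=0$. For $i\ge1$, $\pi_{ij}$ equals $0$ under NP, $i/(i+j)$ under PR, and $1$ under PS. The initial law is the usual product form, proportional to $a^ib^k/(i!\,k!)$ on $j=0$. For one source we drop $k$, and write $y_i\propto a^i/i!$ for the initial probabilities. The transition rates are those of the second stage in [2]. The next lemma removes the need for the first stage.

**Lemma 2.** *(i) $\Delta$ is distributed as $T$.*

*(ii) For one source, let $K$ be the number of old updates delivered before $T$. Put $W=K$ under NP, and $W=K\,(1+\frac ac1\{i(0)=c\})$ under PR. Then $\mathbb E[e^{-s\Phi}]=\mathbb E[We^{-sT}]/\mathbb E[W]$.*

*Proof.* The age at time $t$ is at most $t$ exactly when a new update has been delivered by then. This standard observation and stationarity give (i).

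For (ii), admit the tagged update at time 0 and count it as old. Under NP, the number of old updates is then $n$ with probability proportional to $y_{n-1}=ny_n/a$. Under PR, the term $y_c$ is added for $n=c$, which multiplies that weight by $1+a/c$. Both policies treat old updates symmetrically. Given the trajectory of the chain, the tagged update is therefore successful with probability $K/n$. Multiplying the two weights proves the claim. ∎

For one source, the number $h=c-i-j$ of idle servers moves in steps of $\pm1$ while it is positive. Consider lattice paths $h_0,\dots,h_L$, $L\ge0$, on the positive integers with such steps. Give a path the *weight* $\prod_l(x-h_l)^{-1}$, and define its *size* as $h_0$ plus its number of up steps. Let $Q_g(u,v)$ be the total weight of the paths of size $g$ from $u$ to $v$. It is zero if any of $g,u,v$ is zero.

**Lemma 3.** *Let $g,u,v\ge1$.*

*(i) We have*

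$$(x-g)Q_g(u,v)=1\{u=v=g\}+Q_{g-1}(u-1,v)+Q_{g-1}(u,v-1)+\sum_{k=1}^{g-1}Q_k(u,1)Q_{g-k}(1,v).$$

*(ii) $Q_g(u,v)$ is a nonnegative combination of nonconstant products $\prod_h(x-h)^{-m_h}$ with $0\le m_h\le\lfloor g/h\rfloor$.*

*(iii) For $h,q\ge1$,*

$$\lim_{x\to h}(x-h)^qQ_{qh}(u,v)=\frac{1}{(h-u)!\,(h-v)!}\left(\frac{-1}{h\,(h-1)!^2}\right)^{q-1}.$$

For $u=v=1$, part (i) is, up to normalization, the convolution recurrence of the Rayleigh functions [12]. We need arbitrary endpoints, and give a direct proof.

*Proof.* Call a vertex a peak if it has no higher neighbor on the path, and a valley if it has two. Peaks and valleys alternate, beginning and ending with a peak. The peak heights minus the valley heights sum to $g$. Hence

$$x-g=\sum_{\text{peaks}}(x-h_l)-\sum_{\text{valleys}}(x-h_l).$$

Multiply by the weight of the path and sum over paths. Each term is the weight of a path with the factor of one marked vertex removed.

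Raising a marked valley by two gives a marked interior peak of height at least three. This is a bijection, and it preserves $u$, $v$, $g$ and all unmarked vertices. These terms therefore cancel. The remaining peaks are the vertex of a one-vertex path, a first vertex, a last vertex, and an interior peak of height two. Deleting the marked vertex gives, respectively, the four terms of (i).

Part (ii) follows by induction on $g$, because $\lfloor k/h\rfloor+\lfloor(g-k)/h\rfloor\le\lfloor g/h\rfloor$ and the right side of (i) involves no factor $(x-g)^{-1}$.

For $q=1$ in (iii), a path of size $h$ reaches height $h$ only by taking all its up steps first, which gives the formula. For $q\ge2$, part (ii) shows that only the $q-1$ terms of (i) with $h\mid k$ contribute. By induction they contribute equally. Division by $x-g\to-(q-1)h$ completes the proof. ∎

We now expand the single-source transforms under NP and PR. Put $x=s+a+c$ and

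$$F(x,a)=\mathbb E[We^{-sT}]/y_c,$$

where $W=1$ for the AoI and $W$ is as in Lemma 2 for the PAoI. A path of the chain contributes the product of $W/y_c$, its initial probability, its transition rates, and a factor $(s+\text{outflow rate})^{-1}$ for each state visited. This factor is $(x-h)^{-1}$ at a state with $h\ge1$ idle servers. At the full state $(c-j,j)$, which we call *full state $j$*, it is

$$t_j=\frac1{x-a}\quad\text{(NP)},\qquad t_j=\frac1{x-aj/c}\quad\text{(PR)}.$$

A *run* is a maximal stretch of nonfull states. Its idle counts form a lattice path, whose up steps are old completions and whose down steps are arrivals. A run of size $g$ that ends at height $v$ contains $g-v$ arrivals. A run starts at height $c-i(0)$ if it opens the path. Otherwise it starts at height 1, just after an old completion. Consequently,

$$\sum_{\text{runs}}g+\#\{\text{preemptions of old updates}\}=c-i_{\rm final}\le c.\tag{2}$$

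The *skeleton* of a path lists its full states and the first and last state of each run. It determines $W$ and the product of the transition rates. Each run can be filled by any lattice path with the prescribed size and endpoints. Thus

$$F=\sum_{\text{skeletons}}C\prod_{\text{full states}}t_j\prod_{\text{runs}}Q_g(u,v),\tag{3}$$

where the sum is finite and each coefficient $C\ge0$ is independent of $x$.

**Theorem 4.** *Consider one source under NP or PR, with any $c\ge1$ and $a>0$. Both $\Delta$ and $\Phi$ are Coxian with the following $n_c$ rates:*

- *$a+c-h$, repeated $\lfloor c/h\rfloor$ times, for $1\le h\le c$;*
- *$c+a\pi_{c-j,j}$, for $0\le j\le c$.*

*Proof.* Insert Lemma 3(ii) into (3). All coefficients are nonnegative. Each $t_j$ occurs at most once in a term, and by (2) the factor $(x-h)^{-1}$ occurs at most $\lfloor c/h\rfloor$ times. Apply Lemmas 1 and 2. ∎

For the lower bounds, write $c=ph+r$ with $0\le r<h$, and define

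$$R_h(a)=\lim_{x\to h}(x-h)^pF(x,a).$$

This is a rational function of $a$. If it is not identically zero, then for generic $a$ the pole at $x=h$ has order exactly $p=\lfloor c/h\rfloor$. By Lemma 3(ii), a skeleton can contribute to $R_h$ only if

$$\sum_{\text{runs}}\lfloor g/h\rfloor=p.\tag{4}$$

### 4.2 Non-preemptive Policy

**Theorem 5.** *For one source under NP, any $c\ge1$ and generic $a$,*

$$\deg\Delta=\operatorname{ord}\Delta=\deg\Phi=\operatorname{ord}\Phi=n_c.$$

*Proof.* We show that $R_h$ has a pole at $a=h$. A skeleton with $f$ full states contributes a constant times a power of $a$ times $(h-a)^{-f}$. Under NP, $f$ is at most the number of runs plus one.

By (2) and (4), the quantities $\lfloor g/h\rfloor+(g\bmod h)$ sum over the runs to at most $p+r$. Each is at least one, so $f\le p+r+1$. Equality holds exactly when the skeleton starts and ends at full states and has $p$ runs of size $h$ and $r$ further runs of size one.

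Such skeletons exist. They have $K=c$ and are absorbed at rate $c$, so $C>0$. Each run of size $h$ contributes $1/(h-1)!^2$. Each further run contributes $1/(h-1)$, and occurs only if $h\ge2$. The coefficient of $(h-a)^{-p-r-1}$ at $a=h$ is therefore positive, and $R_h\not\equiv0$.

Exactly one skeleton visits all $c+1$ full states. It gives a pole of order $c+1$ at $x=a$ whenever $a\notin\{1,\dots,c\}$. The pole orders thus add up to $n_c$ for generic $a$, and Theorem 4 gives the matching upper bound. ∎

### 4.3 Preempt at Random Policy

Under PR the full states have different rates, so the preceding argument does not apply. For $c=1$, PR coincides with PS, which is treated in Section 4.4.

**Theorem 6.** *For one source under PR, any $c\ge2$ and generic $a$,*

$$\deg\Delta=\operatorname{ord}\Delta=\deg\Phi=\operatorname{ord}\Phi=n_c.$$

*Proof.* *The poles $x=h$.* Consider the continuations from full state $r$, which has $ph$ old updates, to absorption. Let $V(a)$ be the coefficient of $(x-h)^{-p}$ in their total weight, omitting $t_r$ and $W$. In a contributing continuation, all $ph$ old updates complete and every run has size divisible by $h$.

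Cut these runs into $p$ pieces of size $h$. At the $l$th junction, either the run continues or full state $r+lh$ is visited. By Lemma 3(iii), the two cases differ only in a factor, which is $-1/h$ or $t_{r+lh}$, respectively. The last run leads either to full state $c$, or to absorption at rate $c-v$ from some height $v$. With the $t_j$ evaluated at $x=h$, this gives

$$V(a)=\frac{(ph)!}{(h-1)!}\left(\frac{a^h}{(h-1)!^2}\right)^{p-1}Z(a)\prod_{l=1}^{p-1}\Big(t_{r+lh}-\frac1h\Big),\tag{5}$$

where

$$Z(a)=\frac{c\,a^h}{(h-1)!\,(h-a)}+\sum_{v=1}^h\frac{(c-v)a^{h-v}}{(h-v)!}=\frac{c-h+a}{h-a}\sum_{m=0}^{h-1}(h-m)\frac{a^m}{m!}.$$

The last equality follows from $(h-a)\sum_{m<h}a^m/m!+a^h/(h-1)!=\sum_{m<h}(h-m)a^m/m!$. No factor of (5) vanishes for $a>0$.

Suppose $r\ge1$, and put $a^*=ch/r$. At $x=h$ and $a=a^*$, the only singular factor $t_j$ is $t_r$. Hence $R_h=Ut_rV+\widetilde R$, where $\widetilde R$ is regular at $a^*$ and $U$ is the total weight of the initial segments leading to full state $r$. We include $W$ in $U$, as we may because the continuation always has $ph$ completions.

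These initial segments have heights at most $r<h$. They pass only through full states $l<r$, where $t_l=1/(h-hl/r)>0$. Thus $U(a^*)>0$. Since $V(a^*)$ is finite and nonzero, $R_h$ has a pole at $a^*$.

Suppose $r=0$. A path starting with $u$ idle servers has initial weight $y_{c-u}/y_c=a^{-u}c!/(c-u)!$. If it contributes, then $K=c-u$, so $W$ has a value $W_u\ge0$ depending only on $u$, and $W_0>0$. Lemma 3(iii) and $t_0=1/h$ give

$$R_h(a)=V(a)\sum_{u=0}^hW_u\,a^{-u}\frac{(h-1)!}{(h-u)!}.$$

In both cases, $R_h\not\equiv0$.

*The poles $x=aj/c$.* It remains to show that the residue at each of these $c+1$ points is a nonzero rational function of $a$. Replace $W$ by $\zeta^K$ and let $a\to0$.

Consider a path through full state $j$ that starts with $u$ idle servers and ends with $e$ new updates. Its initial weight and rates contribute $a^{e-u}$. Its full states have indices in $[u,e]$, and each index $l\ne j$ contributes $t_l=c/(a(j-l))$. The nonfull factors tend to $-1/h$. Its contribution to the residue is therefore bounded, and survives in the limit only if it visits every full state from $u$ to $e$. Such a path has three parts.

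- It begins with $u$ arrivals. Together with the initial weight, they give $(-1)^u\binom cu$.
- It moves from full state $l$ to $l+1$ by a preemption or a run of size one. Together these give $a(c-l)(1/c-\zeta)$ to leading order.
- It ends with some number $m$ of old completions and then absorption. These give $e\sum_m\binom{c-e}{m}(-\zeta)^m=e(1-\zeta)^{c-e}$.

The limiting residue is thus the product of

$$\frac{c!}{(c-j)!}\sum_{u=0}^j\frac{(-1)^u(1-c\zeta)^{j-u}}{u!\,(j-u)!}\qquad\text{and}\qquad\sum_{e=j}^c\binom{c-j}{e-j}(c\zeta-1)^{e-j}\,e\,(1-\zeta)^{c-e}.$$

By the binomial theorem, this product is

$$P_j(\zeta)=\binom cj(-c)^j(c-1)^{c-j-1}\big[(c^2-j)\zeta^c-(c-j)\zeta^{c-1}\big].$$

The limit is $P_j(1)$ for the AoI. Since $1+a/c\to1$, it is $P_j'(1)$ for the PAoI. At $\zeta=1$, the bracket equals $c^2-c$ and its derivative equals $c^3-c^2+c-j$. Both are positive for $c\ge2$.

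The pole orders therefore add up to $n_c$ for generic $a$, and Theorem 4 completes the proof. ∎

### 4.4 Preempt the Stalest Policy

**Proposition 7.** *For one source under PS and any $c\ge1$, we have $\operatorname{ord}\Delta\le c+1$ and $\operatorname{ord}\Phi\le c+2$. For generic $a$, $\deg\Delta=c+1$ and $\deg\Phi=c+2$.*

*Proof.* Every arrival increases $j$ while $j<c$, whatever the value of $i$. So $j$ is a pure birth process killed at rate $j$, and

$$\mathbb P(j(t)=j,\ T>t)=e^{-at}a^j(1-e^{-t})^j/j!,\qquad j<c.$$

A tagged update admitted at time 0 succeeds exactly when its independent exponential service ends before $T$ and before $j$ reaches $c$. Put $\Pi_n=\prod_{l=0}^n(s+a+l)$, so that $e^{-at}(1-e^{-t})^n$ has transform $n!/\Pi_n$. Then

$$\mathbb E[e^{-s\Delta}]=\sum_{j=1}^{c-1}\frac{ja^j}{\Pi_j}+\frac{ca^c}{(s+c)\Pi_{c-1}},\qquad \mathbb E[e^{-s\Phi}]\propto\sum_{j=1}^{c-1}\frac{j(j+1)a^j}{\Pi_{j+1}}+\frac{c^2a^c}{(s+c)\Pi_c}.$$

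Lemma 1 gives the upper bounds. For generic $a$, only the last term of each expression has a pole at $-c$. For $l<c$, the residue at $-a-l$ has a pole in $a$ at $c-l$, which comes from the last term alone. Finally, the residue of the second expression at $-a-c$ is $-ca^{c-1}/((-1)^cc!)\ne0$. ∎

### 4.5 Extension to Multiple Sources

**Theorem 8.** *Consider several sources with self-preemption, and let $c\ge1$.*

*(i) Under NP, $\operatorname{ord}\Delta\le\binom{c+2}{2}$. For generic $(a,b)$, $\deg\Delta=\binom{c+2}{2}$.*

*(ii) Under PR and PS, $\operatorname{ord}\Delta\le\binom{c+3}{3}$. For generic $(a,b)$, $\deg\Delta\ge\binom{c+1}{3}$.*

*Proof.* The chain of Lemma 2 has $\binom{c+3}{3}$ states. Under NP, the pair $(j,i+k)$ is itself a Markov chain, with $\binom{c+2}{2}$ states. This proves the upper bounds.

*Step 1: block structure.* Let $A$ be the transient matrix and $\boldsymbol\beta$ the unnormalized initial vector. The function $S=\boldsymbol\beta(s-A)^{-1}\mathbf 1$ is proportional to $(1-\mathbb E[e^{-s\Delta}])/s$, so it has the same poles as the LST.

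Write $S$ in lowest terms over $\mathbb C[s,a,b]$. Its denominator $\mathcal D$ divides $\det(s-A)$ and can be taken monic in $s$. At every $(a,b)$ we have $\deg\Delta\le\deg_s\mathcal D$. Equality holds wherever the resultant in $s$ of the numerator and denominator is nonzero. It therefore suffices to bound $\deg_s\mathcal D$ from below.

Group the states into blocks $(i,j)$, and write $m=i+j$ and $n=c-m$. The matrix $s-A$ is block triangular, with diagonal blocks

$$B_{ij}=s+m+a-G_n-a(1-\pi_{ij})E_n.$$

Here $G_n$ is the generator of the M/M/$n$/$n$ system with load $b$, indexed by $k=0,\dots,n$, and $E_n$ has a single nonzero entry, a one at $(n,n)$. With $\omega_k=b^k/k!$, the matrix $\operatorname{diag}(\omega)B_{ij}$ is symmetric.

If $\pi_{ij}\ne1$, then $\det B_{ij}$ is irreducible. Indeed, in the variables $\sigma=s+m+a$, $a$ and $b$, it equals $D-a(1-\pi_{ij})D^\circ$. Here $D=\det(\sigma-G_n)$, and $D^\circ$ is the leading principal minor of order $n$. A nontrivial factorization would have a factor free of $a$, which would divide both $D$ and $D^\circ$. Both are monic in $\sigma$. For $b>0$ they have no common root, being consecutive minors of an irreducible tridiagonal matrix. So no such factor exists.

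Next, fix $a$ and let $b\to\infty$. In the system $B_{ij}\phi=f$, divide the rows $k<n$ by $b$. In the limit these rows say that $\phi$ is constant. With $d_{ij}=s+m+a\pi_{ij}$, the last row then gives

$$b^{-n}\det B_{ij}\to d_{ij},\qquad B_{ij}^{-1}f\to\frac{f(n)}{d_{ij}}\mathbf 1.\tag{6}$$

Both limits are locally uniform in $s$, the second away from $d_{ij}=0$.

*Step 2: PR.* Encode the state $(i,j,k)$ by the monomial $\xi^i\eta^j\vartheta^k$, so that row vectors become polynomials. The off-diagonal part of completions acts as $\partial_\xi+\partial_\vartheta$. That of arrivals acts, in degrees below $c$, as multiplication by $a\eta+b\vartheta$. Their diagonal parts depend only on the total degree. Preemption acts in degree $c$ as $(a/m)(\eta-\xi)\partial_\xi$ for $m\ge1$.

Change to the basis $(\xi-\eta)^i\eta^j\vartheta^k$. Preemption becomes multiplication by $-ai/m$, and the other operators keep their form. So the blocks $B_{ij}$ are unchanged, and the preemption transitions between blocks disappear. The initial vector becomes $a^m\omega_k/(i!\,j!)$ on every block, and the final vector $\mathbf 1$ becomes $1\{i=0\}$.

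In this basis, write block $(i,j)$ of the initial vector times the resolvent as $a^m\omega_k\phi_{ij}(k)/(i!\,j!)$. Write block $(i,j)$ of the resolvent times the final vector as $\psi_{ij}$. By the symmetry in Step 1,

$$\begin{aligned}(B_{ij}\phi_{ij})(k)&=f_{ij}(k):=1+j\phi_{i,j-1}(k)+a\phi_{i+1,j}(k)1\{k<n\},\\ (B_{ij}\psi_{ij})(k)&=1\{i=0\}+i\psi_{i-1,j}(k)+a\psi_{i,j+1}(k)1\{k<n\}.\end{aligned}$$

By (6), $\phi_{ij}$ and $\psi_{ij}$ tend to the constants

$$\bar\phi_{ij}=\frac{1+j\bar\phi_{i,j-1}}{d_{ij}},\qquad\bar\psi_{ij}=\frac{i!}{\prod_{l=0}^id_{lj}}.$$

The block paths through $(i,j)$ contribute $S_{ij}=\frac{a^m}{i!\,j!}\sum_k\omega_kf_{ij}(k)\psi_{ij}(k)$ to $S$, and $S-S_{ij}$ does not involve $B_{ij}^{-1}$. Moreover,

$$\frac{S_{ij}}{\omega_n}\to\frac{a^m}{i!\,j!}(1+j\bar\phi_{i,j-1})\bar\psi_{ij}.\tag{7}$$

Let $i,j\ge1$ and $s_0=-m-ai/m$. For irrational $a$, $d_{ij}$ is the only one of the $d$'s that vanishes at $s_0$. As $a\to\infty$, we have $d_{il}(s_0)\to\infty$ for $l<j$, and hence $\bar\phi_{i,j-1}(s_0)\to0$. So for a large irrational $a$, the limit (7) has a simple pole at $s_0$.

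Integrate around a small disc centered at $s_0$. For large $b$, all other blocks are invertible on the disc, and the integral of $S$ is nonzero. Thus $S$ has a pole at which $\det B_{ij}$ is the only vanishing block determinant. By irreducibility, $\det B_{ij}$ divides $\mathcal D$. These determinants are distinct by (6), and so

$$\deg_s\mathcal D\ge\sum_{m=2}^c(m-1)(c-m+1)=\binom{c+1}{3}.$$

*Step 3: NP.* The merged chain has only the blocks $B_{0j}$, and its initial vector is $(a+b)^k/k!$ on $j=0$. The argument of Step 2 applies with no change of basis, with $f_{00}(k)=(1+a/b)^k$ and $f_{0j}(k)=j\phi_{0,j-1}(k)$ for $j\ge1$. It gives

$$S_{0j}/\omega_n\to\frac{a^j}{s(s+1)\cdots(s+j)},$$

which has a pole at $-j$. Every $\det B_{0j}$ therefore divides $\mathcal D$, and their degrees add up to $\binom{c+2}{2}$.

*Step 4: PS.* Now $B_{ij}=s+m+a-G_n$ for all $i\ge1$, so we must exhibit multiple poles. We first choose $b$.

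The leading principal minors of $z-G_n$ of order $k\le n$ satisfy $D_{k+1}=(z+b+k)D_k-kbD_{k-1}$. This recurrence has exponential generating function $e^{bt}(1-t)^{-z}$, and

$$\det(z-G_n)=D_{n+1}-bD_n=\sum_{l=0}^n\binom nl b^{n-l}z(z+1)\cdots(z+l).$$

At $b=0$ the roots are simple. As $b\to0$, the eigenvalues of $G_n-m$ are consequently

$$h-c-\binom{n}{h+1}\frac{b^{h+1}}{h!}+o(b^{h+1}),\qquad 0\le h\le n.$$

For fixed $h$, the binomial coefficient increases strictly with $n\ge h$. We can therefore fix $b>0$ such that the matrices $G_{c-m}-m$, $0\le m\le c$, have disjoint spectra.

Fix $1\le m\le c-1$ and a nonzero eigenvalue $z$ of $G_n$. It is real and simple, and disjointness gives $z-m\notin\{0,-1,\dots,-c\}$. Let $\mathbf r$ be a real right eigenvector, and let $\boldsymbol\nu=(\omega_kr_k)$ be the corresponding left eigenvector. Then $\boldsymbol\nu\mathbf 1=0$, $\boldsymbol\nu\mathbf r>0$ and $r_n\ne0$. We claim that, for small $a>0$, $S$ has a pole of order $m$ at $s_0=z-m-a$.

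Let $J$ and $H$ delete the last and the first entry of a column, with sizes given by the context. The off-diagonal blocks of $A$ are $iJ$ for completions, $aJ^{\mathsf T}$ for arrivals, and $aE_n$ for preemptions. Direct calculation gives $G_{n-1}H=HG_n+H-J$. Using this identity for $n$ and for $n+1$, we obtain

$$(z+1-G_{n-1})^{-1}J\mathbf r=H\mathbf r,\qquad\boldsymbol\nu J(z-1-G_{n+1})^{-1}=-\boldsymbol\nu H.\tag{8}$$

Put $\kappa=\sum_{k<n}\nu_kr_{k+1}$, so that $\kappa=\boldsymbol\nu J^{\mathsf T}H\mathbf r=\boldsymbol\nu HJ^{\mathsf T}\mathbf r$.

For small $a>0$, the blocks singular at $s_0$ are exactly $(m,0),(m-1,1),\dots,(1,m-1)$. Indeed, blocks at other levels are invertible by disjointness, and $\det B_{0m}(s_0)=-aD^\circ(z)\ne0$. The inverse of each singular block has principal part $\mathbf r\boldsymbol\nu/((\boldsymbol\nu\mathbf r)(s-s_0))$. Only paths through all $m$ of them contribute to the coefficient of $(s-s_0)^{-m}$. Up to a nonzero factor, that coefficient is the product of an entrance factor, $m-1$ links and an exit factor. We show that none of these vanishes.

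*Entrance.* Block $(m,0)$ is entered initially or from $(m+1,0)$. Its initial vector annihilates $\mathbf r$, because $\boldsymbol\nu\mathbf 1=0$. Since $(\omega_k)_{k<n}$ is stationary for $G_{n-1}$, the entering vector times $\mathbf r$ is

$$\frac{a^{m+1}}{m!\,(z+1)}\sum_{k<n}\nu_k+O(a^{m+2})=-\frac{a^{m+1}\nu_n}{m!\,(z+1)}+O(a^{m+2}).$$

This is nonzero for small $a$.

*Links.* For $i\ge2$, a path goes from $(i,j)$ to $(i-1,j+1)$ directly, through $(i,j+1)$, or through $(i-1,j)$. By (8), the link is

$$a\nu_nr_n+ia\kappa-ia\kappa=a\omega_nr_n^2>0.$$

*Exit.* Put $\delta_j=(s+j)^{-1}-(s+j+1)^{-1}$. Let $\mathbf g$ have entries $(s+j)^{-1}$. Let $\mathbf w$ have entries $\delta_j$, except for zeros at the full states with $i=0$. Then $(s-A)\mathbf g=\mathbf 1+a\mathbf w$, so

$$S=\boldsymbol\beta\mathbf g-a\boldsymbol\beta Y,\qquad Y=(s-A)^{-1}\mathbf w.$$

As $\mathbf g$ and $\mathbf w$ are regular at $s_0$, we may use $\mathbf w$ as the final vector. The exit factor is then the value at $s_0$ of

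$$\boldsymbol\nu\big[\delta_{m-1}\mathbf 1+JY_{0,m-1}+aJ^{\mathsf T}Y_{1,m}+aE_nY_{0,m}\big].\tag{9}$$

The blocks of $Y$ with $j>m$ stay bounded as $a\to0$. Hence

$$\begin{aligned}(z-G_n-aE_n)Y_{0,m}&=\delta_mJ^{\mathsf T}\mathbf 1+O(a),\\ (z+1-G_{n-1})Y_{1,m}&=JY_{0,m}+O(1),\\ (z-1-G_{n+1}-aE_{n+1})Y_{0,m-1}&=J^{\mathsf T}(\delta_{m-1}\mathbf 1+aY_{0,m}).\end{aligned}$$

In the limits below, the $\delta_j$ are evaluated at $s=z-m$. The first matrix has determinant $-aD^\circ(z)$, so $aY_{0,m}$ converges. Its limit lies in the kernel of $z-G_n$, and we write it as $\tau\mathbf r$. Multiplying the first equation by $\boldsymbol\nu$ gives $\tau r_n=\delta_m$.

By (8), the four terms of (9) now tend to $0$, $\ \delta_{m-1}\nu_n-\tau\kappa$, $\ \tau\kappa$ and $\ \delta_m\nu_n$. Their sum is

$$\nu_n\Big(\frac1{z-1}-\frac1{z+1}\Big)\ne0.$$

This proves the claim. There are $c-m$ choices of $z$ for each $m$, and all the resulting poles are distinct. Therefore

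$$\deg_s\mathcal D\ge\sum_{m=1}^{c-1}m(c-m)=\binom{c+1}{3}.\qquad∎$$

### 4.6 Discussion

**Remark 1** (Source of the reduction). A path of the single-source chain can visit the level with $h$ idle servers $c-h+1$ times. The smaller multiplicity $\lfloor c/h\rfloor$ appears only after summing over paths. Because the recurrence in Lemma 3 has no negative terms, the reduced representation is still a Markov chain.

**Remark 2** (Explicit weights). Sort the rates of Theorem 4 in decreasing order. Let $\mathbf v e^{Mt}\mathbf w$ be any representation of the density, such as that of [2]. Comparing expansions at $s=\infty$ shows that the weights in (1) are

$$p_l=\frac1{\theta_l}\,\mathbf v\prod_{k<l}\Big(I+\frac{M}{\theta_k}\Big)\mathbf w.$$

This is the spectral polynomial computation of [15]. Theorem 4 guarantees that these $n_c$ weights are nonnegative and reproduce the distribution exactly.

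**Remark 3** (Exceptional loads). The single-source exceptions are roots of polynomials with rational coefficients, so a transcendental load is generic for every $c$ at once. We have not located the exceptions, and claim no lower bound at them. Any construction of fixed size that works on an open set of loads is subject to our bounds.

## 5 Numerical Results

**Example 1.** The table compares the sizes in [2] with the generic minimal orders of the AoI.

| Sources | Representation | $c=4$ | $c=8$ | $c=100$ |
|---|---|---|---|---|
| one | [2], all policies | 24 | 80 | 10,200 |
| one | minimal, NP and PR | 13 | 29 | 583 |
| one | minimal, PS | 5 | 9 | 101 |
| several | [2], all policies | 54 | 284 | 348,550 |
| several | minimal, NP | 15 | 45 | 5,151 |
| several | minimal, PR and PS | 10 to 35 | 84 to 165 | 166,650 to 176,851 |

**Example 2.** Take one source under NP, with $c=3$ and $a=1$. The chain of [2] has 15 transient states. Theorem 4 gives the nine rates $(3,3,3,3,3,3,3,2,1)$, and Remark 2 gives

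$$(p_1,\dots,p_9)=\tfrac1{11664}(0,\,1215,\,2025,\,2214,\,1908,\,1410,\,962,\,962,\,968).$$

Since $p_9\ne0$, $p_8\ne p_9$ and $p_7-2p_8+p_9\ne0$, the poles $-1$, $-2$ and $-3$ have orders 1, 1 and 7. Nine phases are therefore necessary at this load.

## 6 Conclusions

The three policies share one occupancy process, but the generic minimal orders of their age distributions grow at different rates. With one source, the order is linear in $c$ under PS, and for $c\ge2$ it is exactly $n_c\sim c\ln c$ under NP and PR. With several sources, the order of the AoI is quadratic under NP and cubic under both preemptive policies.

Several questions remain open. These include the $O(c^2)$ term in Theorem 8(ii), the minimal order of the multi-source PAoI, and the orders at exceptional loads. Our bounds concern exact representations, and it would be useful to know how many phases suffice for a prescribed accuracy.
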